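# The Cost of Exactness in ReLU Generation of Similar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator of similar graphs is exact if it can output every graph within edit distance $d$ of a source graph and never outputs any other graph. Ghafoor and Akutsu constructed exact ReLU generators of constant depth and size $O(n^2d)$ for graphs with $n$ vertices, with inputs confined to a grid, and proposed reducing their size or depth. In this paper, we determine how many neurons are needed in front of the output layer when the outputs are read by their signs, vertices keep their positions, and the input is any point of the unit cube. For every source graph and fixed $d,k,L$, a generator with $k$ inputs and $L$ hidden layers needs $\Theta(n^{2d/(kL)})$ hidden neurons. Up to a polylogarithmic factor, the lower bound also holds for grid inputs of polynomial precision. When $k$ and $L$ are unrestricted, the minimum total number of inputs and hidden neurons is $\Theta(d\log n)$ for all $d\le n$, and one hidden layer attains it. Merely reaching all similar graphs takes $2d$ inputs and no hidden neuron, so these bounds measure the cost of guaranteed validity.

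## 1 Introduction

Generative networks for graphs usually compute a real score, or logit, for each possible edge and label, and obtain a graph by discretizing the scores [5]. Two guarantees can be asked of such a network. *Coverage* means that every desired graph is produced by some input. *Validity* means that every input produces a desired graph.

Coverage is well understood for sparse outputs. Kamath, Karmalkar and Price [7] gave a ReLU network with $O(Md)$ neurons whose range contains all $d$-sparse vectors in $\mathbb R^M$. If only signs matter, the neighborliness of cyclic polytopes [8] makes hidden neurons unnecessary. Grivas, Vergari and Lopez [9] showed that a linear layer with $2d+1$ inputs reaches every set of at most $d$ labels. Lower bounds for coverage come from counting linear regions and sign patterns [6, 10].

Graph edit distance [4] gives a setting in which both guarantees are wanted. After treating strings [2] and trees [3], Ghafoor and Akutsu [1] constructed a constant-depth ReLU network with $7d$ inputs and size $O(n^2d)$ that generates exactly the graphs within edit distance $d$ of a given graph. Its inputs are multiples of a small number $\Delta$. They left open how far its size and depth can be reduced.

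An adjacency matrix occupies $\Theta(n^2)$ output units, so we ask how large the rest of the network must be. Counting does not answer this question. For fixed $d,k,L$, a network with $k$ inputs and $h$ hidden neurons in $L$ layers has $O((h+1)^{kL}n^{2k})$ output sign patterns. This gives $h+1=\Omega(n^{2(d-k)/(kL)})$, which says nothing once $k\ge d$.

In this paper, we prove matching upper and lower bounds for thresholded outputs. They hold for every source graph and include all the edit operations of [1].

| Setting | Quantity | Optimum | Theorems |
|---|---|---|---|
| $d,k,L$ fixed | hidden neurons | $\Theta(n^{2d/(kL)})$ | 1 and 2 |
| $d\le n$, any $k$ and $L$ | inputs plus hidden neurons | $\Theta(d\log n)$ | 3 and 4 |

The lower bounds use validity to show that a single linear piece of the network can generate only a small part of the desired set. The classical tools in the proofs are credited where they are used.

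Section 2 defines the model. Section 3 constructs networks with a fixed number of inputs, and Section 4 proves their optimality. Section 5 constructs a network with one hidden layer, and Section 6 proves that no greater depth improves on it. Section 7 discusses the scope of the results, and Section 8 concludes.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Let $G$ be a simple graph on $[n]$, $n\ge2$, with vertex labels $\ell_i\in\Sigma=[m]$. We assume $m\le n$ and $1\le d\le n$. The edit operations are label substitution, insertion or deletion of an edge, and insertion or deletion of an isolated vertex. Each costs one.

Reserve the positions $n+1,\dots,n+d$ for inserted vertices. Let $U$ consist of the following $M=O(n^2)$ operations:

- $\mathrm{tog}(i,j)$, for each pair $\{i,j\}\subseteq[n+d]$, which reverses an adjacency;
- $\mathrm{lab}(i,a)$, for $i\in[n+d]$ and $a\in\Sigma$, with $a\ne\ell_i$ if $i\le n$, which substitutes a label or inserts a vertex;
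- $\mathrm{del}(i)$, for $i\in[n]$, which deletes a vertex.

For a labeled graph $H$ with $V(H)\subseteq[n+d]$, let $D(H)\subseteq U$ be its set of differences from $G$. It contains $\mathrm{tog}(i,j)$ for each $ij\in E(G)\triangle E(H)$, $\mathrm{lab}(i,a)$ for each new or relabeled vertex $i$ with label $a$, and $\mathrm{del}(i)$ for each $i\in[n]\setminus V(H)$. Put
$$B_d(G)=\{H:|D(H)|\le d\}.$$
Every difference requires its own edit operation. Conversely, the differences can be applied in the order edge deletions, vertex operations, edge insertions. Hence a graph is within edit distance $d$ of $G$ if and only if it is isomorphic to a member of $B_d(G)$.

Any set $P\subseteq U$ describes a graph $G[P]$. Its vertices are the $i\le n$ with $\mathrm{del}(i)\notin P$ and the $i>n$ with some $\mathrm{lab}(i,a)\in P$. The label of $i$ is the least $a$ with $\mathrm{lab}(i,a)\in P$, or $\ell_i$ if there is none. Two of its vertices are adjacent if exactly one of $ij\in E(G)$ and $\mathrm{tog}(i,j)\in P$ holds. Dropping absent positions corresponds to removing the padding in [1].

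The edges at a deleted vertex must be paid for. We therefore define
$$S(\mathrm{del}(i))=\{\mathrm{del}(i)\}\cup\{\mathrm{tog}(i,j):ij\in E(G)\},$$
and $S(u)=\{u\}$ for all other operations $u$.

**Lemma 1.** *(a) $D(G[P])\subseteq\bigcup_{u\in P}S(u)$ for every $P\subseteq U$.*

*(b) For every $H$, we have $G[D(H)]=H$, and $S(u)\subseteq D(H)$ for all $u\in D(H)$.*

*Proof.* Let $\mathrm{tog}(i,j)\in D(G[P])$. If both endpoints are present, then $\mathrm{tog}(i,j)\in P$. Otherwise $ij$ is an edge of $G$, and $P$ deletes one of its endpoints. The other assertions follow directly from the definitions. ∎

A *network* has an input $x\in[0,1]^k$ and $h$ hidden neurons in $L$ layers. Each neuron applies $\mathrm{ReLU}(t)=\max(0,t)$ to its pre-activation, which is an affine function of the input and the earlier layers. For each $u\in U$ there is a logit $F_u(x)$, affine in the input and the hidden neurons. Weights are arbitrary reals. In our constructions, connections that skip layers can be removed at a constant factor in size by copying values forward.

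The operation $u$ *fires* at $x$ if $F_u(x)>0$. The network generates $G[P(x)]$, where $P(x)$ is the set of firing operations. For edges, this is ordinary thresholding of an adjacency logit, with the sign reversed on $E(G)$.

We call the network a *GT$_d$-generative ReLU*, with T for threshold, if
$$\{G[P(x)]:x\in[0,1]^k\}=B_d(G).$$
It is *GT$_d$-generative on the $\Delta$-grid*, $0<\Delta\le1$, if this equality holds when the coordinates of $x$ range over the multiples of $\Delta$ in $[0,1)$.

**Example 1.** Coverage alone needs no hidden neuron, by the classical argument of [8]. Identify $U$ with $[M]$, and let $2d$ rescaled inputs be the lower coefficients of a monic polynomial $p$ of degree $2d$. Put $F_u=\frac12-p(u)$. If $u_1,\dots,u_d$ lists $D(H)$, padded with zeros, then $p(t)=\prod_j(t-u_j)^2$ generates $H$. Other inputs can generate graphs far from $G$.

## 3 GT$_d$-generative ReLU with a Fixed Number of Inputs

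In this section and the next, implicit constants depend only on $d,k,L$. The construction combines digit extraction [11] with a polynomial superimposed code in the manner of Kautz and Singleton [12]. All $d$ operations are packed into the same integers without carries, so that one layer can decode them together.

**Theorem 1.** *Fix $d,k,L\ge1$. For every $G$, there exists a GT$_d$-generative ReLU with $k$ inputs, $L$ hidden layers and $O(n^{2d/(kL)})$ hidden neurons. Each $H\in B_d(G)$ is generated throughout a cube of side $\Omega(n^{-2d/k})$ in $[0,1)^k$.*

*Proof.* Put
$$K=kL,\quad q=\lceil(M+1)^{1/K}\rceil,\quad r=(K-1)\binom{d+1}2+1,\quad Q=qKr^{K-1},\quad W=Q^d.$$
Then $W=O(n^{2d/(kL)})$. Add a dummy operation $*$, and assign distinct vectors $a(u)\in\{0,\dots,q-1\}^K$ to the members of $U\cup\{*\}$. For $s\in[r]$, let
$$c_s(u)=\sum_{i=1}^K a_i(u)s^{i-1}\in\{0,\dots,Q-1\}.$$
Two distinct polynomials of degree less than $K$ agree at no more than $K-1$ points. The choice of $r$ therefore gives the following property.

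$(\ast)$ On every set of at most $d+1$ members of $U\cup\{*\}$, some $c_s$ is injective.

*Extraction of digits.* The function
$$\mathrm{st}(t)=\sum_{j=1}^{W-1}\bigl(\mathrm{ReLU}(t-2j+1)-\mathrm{ReLU}(t-2j)\bigr)$$
equals $Z$ on $[2Z,2Z+1]$ for each $Z\in\{0,\dots,W-1\}$. For one input coordinate $\rho_1$, the first $L-1$ layers compute
$$z_l=\mathrm{st}(2W\rho_l),\qquad \rho_{l+1}=2W\rho_l-2z_l\quad(1\le l<L),\qquad z_L=W\rho_L. \tag{1}$$
For $\rho\in[0,1]$, the value $\rho_l=(2Z+\rho)/(2W)$ gives $z_l=Z$ and $\rho_{l+1}=\rho$.

Let $\eta=1/(8dKr^K)$. Working backwards from $l=L$, any targets $Z_1,\dots,Z_L\in\{0,\dots,W-1\}$ are met to within $\eta$ on a subinterval of $[0,1)$ of length at least $\eta(2W)^{-L}$. Apply (1) to all $k$ coordinates, and call the resulting values $z_1,\dots,z_K$.

*Last layer.* Let
$$\tau(t)=\mathrm{ReLU}(2t+1)-2\,\mathrm{ReLU}(2t)+\mathrm{ReLU}(2t-1)=\max(0,1-2|t|).$$
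For an integer $0\le Y<W$, let $\mathrm{dig}(Y)$ be the set of its $d$ digits in base $Q$, including leading zeros. Define
$$y_s=\sum_{i=1}^K s^{i-1}z_i,\qquad g_{s,w}=\sum_{\substack{0\le Y<W\\ c_s(w)\in\mathrm{dig}(Y)}}\tau(y_s-Y), \tag{2}$$
$$F_u=\frac12-\sum_{w\in S(u)}\sum_{s=1}^r(1-g_{s,w}). \tag{3}$$
For each $s$, at most one of the values $\tau(y_s-Y)$ is positive, so $0\le g_{s,w}\le1$. These values are shared by all logits. The network thus has at most $2k(L-1)W+3rW=O(W)$ hidden neurons.

*Validity.* Fix any input, and let $T=\{w\in U:g_{s,w}>0\text{ for all }s\}$. For each $s$, the set $c_s(T)$ lies in the digit set of a single integer, so $|c_s(T)|\le d$. Property $(\ast)$ gives $|T|\le d$. If $u$ fires, then $S(u)\subseteq T$ by (3). Lemma 1(a) shows that the generated graph is in $B_d(G)$.

*Coverage.* Let $u_1,\dots,u_d$ list $D(H)$, padded with $*$, and put $Z_i=\sum_{j=1}^d a_i(u_j)Q^{j-1}<W$. Then
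$$Y_s:=\sum_{i=1}^K s^{i-1}Z_i=\sum_{j=1}^d c_s(u_j)Q^{j-1}$$
has the digits $c_s(u_1),\dots,c_s(u_d)$. On a cube of side $\eta(2W)^{-L}=\Omega(n^{-2d/k})$ we have $|z_i-Z_i|\le\eta$ for all $i$, and hence $|y_s-Y_s|\le1/(8dr)$.

On this cube, $g_{s,w}\ge1-1/(4dr)$ for every $w\in D(H)$. Lemma 1(b) gives $F_u\ge1/4$ for $u\in D(H)$. If $u\notin D(H)$, then $(\ast)$ applied to $\{u,u_1,\dots,u_d\}$ gives an $s$ with $g_{s,u}=0$, so $F_u\le-1/2$. Thus $P(x)=D(H)$, and the network generates $H$. ∎

The network is consequently GT$_d$-generative on every $\Delta$-grid with $\Delta$ at most the side of these cubes. Since $|B_d(G)|=\Theta(n^{2d})$, a uniformly random input generates each member with probability $\Omega(1/|B_d(G)|)$.

**Example 2.** Let $G$ be the path with edges $12$ and $23$, and take $m=1$, $d=k=2$ and $L=1$. Then $M=15$, $q=r=4$, $Q=32$ and $W=1024$. Suppose that $a(\mathrm{tog}(1,2))=(1,0)$ and $a(\mathrm{del}(1))=(2,3)$.

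The input $(65/1024,96/1024)$ gives $y=(161,257,353,449)$, with digit sets $\{1,5\}$, $\{1,8\}$, $\{1,11\}$ and $\{1,14\}$. Both operations pass all four tests, so the edge $12$ and the vertex $1$ are deleted. An operation with vector $(0,1)$ passes the first test but fails the second.

## 4 Lower Bound for a Fixed Number of Inputs

We use two standard geometric facts. The proof of the second follows Hayes and Larman [13].

**Lemma 2.** *Fix $k$.*

*(a) Given a $k$-simplex $T$ and $w$ hyperplanes in $\mathbb R^k$, there is a triangulation of $T$ with $O((w+1)^k)$ simplices such that every closed face cut out of $T$ by the hyperplanes is a union of simplices.*

*(b) For a simplex of any dimension in $\mathbb R^k$, the convex hull of its $\Delta$-grid points has $O(\log^{4k+1}(2/\Delta))$ vertices.*

*Proof.* (a) Add the $k+1$ facet hyperplanes of $T$, and take the barycentric subdivision of the arrangement inside $T$. Its $k$-simplices correspond to complete flags of faces. The affine hulls in a flag are determined by an ordered list of $k$ hyperplanes. Given these hulls, each face has at most two possible successors in the flag. There are thus at most $(2(w+k+1))^k$ flags, and each $k$-simplex has fewer than $2^{k+1}$ faces.

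(b) Rescale the grid to $\{0,\dots,E\}^k$, where $E\le1/\Delta$. The simplex is defined by at most $2k+1$ inequalities. Each is equivalent on the grid to an inequality $g(y)\ge0$ with integer coefficients of size $(E+2)^{O(1)}$. Indeed, requiring $g\ge0$ at its grid solutions and $g\le-1$ at the other grid points is a feasible linear system in $k+1$ unknowns, and Cramer's rule bounds a basic solution.

Add the $2k$ inequalities of the box $[0,E]^k$. Classify the integer solutions $y$ by the binary lengths of the at most $4k+1$ slacks $g(y)$, where zero has length zero. If $y\ne y'$ lie in the same class, then $g(2y-y')\ge0$ for every $g$. So $y$ is the midpoint of two other solutions and is not a vertex. Each of the $O(\log^{4k+1}(E+2))$ classes therefore contains at most one vertex. ∎

**Theorem 2.** *Fix $d,k,L\ge1$. For every $G$ with $n$ sufficiently large, a GT$_d$-generative ReLU with $k$ inputs and $L$ hidden layers has*
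$$h=\Omega\bigl(n^{2d/(kL)}\bigr)$$
*hidden neurons. If it is only required to be GT$_d$-generative on the $\Delta$-grid, then*
$$h+1=\Omega\bigl(n^{2d/(kL)}/\log^{c}(2/\Delta)\bigr),$$
*where $c$ depends only on $d,k,L$.*

*Proof.* Let $X$ be the set of permitted inputs, either the cube or the grid. Let $R$ bound the number of vertices of $\mathrm{conv}(T\cap X)$ over all simplices $T$ in the cube. We can take $R=k+1$ in the first case, and $R=O(\log^{4k+1}(2/\Delta))$ in the second. These vertices belong to $X$, and an affine function that is positive somewhere on $T\cap X$ is positive at one of them.

*Subdivision.* Divide the cube into $k!$ simplices. Apply Lemma 2(a) within each current simplex, one layer at a time, to the zero sets of the nonconstant pre-activations. This covers the cube by $O((h+1)^{kL})$ simplices on which all logits are affine. Fix one such simplex $T$.

*Deletions.* Every firing deletion is a difference from $G$, so at most $d$ deletions fire at any point of $X$. Hence at most $dR$ deletions fire anywhere on $T\cap X$. By Lemma 2(a), the part of $T$ where their logits are all nonpositive is a union of $O(R^k)$ simplices $T'$. The points of $X$ in these simplices are exactly the points of $T\cap X$ at which no deletion fires.

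*Edges.* Call $\mathrm{tog}(i,j)$ *inner* if $i,j\le n$. On $T'\cap X$ all original vertices are present, so at most $d$ inner toggles fire at each point. Hence at most $dR$ inner toggles fire anywhere on $T'\cap X$.

Consider the $\binom{\binom n2}{d}=\Omega(n^{2d})$ graphs obtained by exactly $d$ inner toggles. Each is generated at an input where no deletion fires and exactly its own inner toggles fire. One simplex $T'$ generates at most $(dR)^d$ of these graphs. Therefore
$$n^{2d}=O\bigl((h+1)^{kL}R^{k+d}\bigr),$$
and both bounds follow. ∎

**Example 3.** With $k=7d$ inputs, as in [1], the optimum is $\Theta(n^{2/(7L)})$ hidden neurons for every fixed $d$ and $L$. By Example 1, the same inputs achieve coverage with no hidden neuron.

## 5 GT$_d$-generative ReLU with One Hidden Layer

From now on, $d$ may grow with $n$, and implicit constants are absolute. We store each selected operation in one of $O(d\log n)$ slots, each holding three real numbers. The first lemma assigns the slots. Its peeling order is the one used in Bloomier filters [14].

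**Lemma 3.** *Let $q\ge256d$ and $r=\lceil\log_2(4Mq)\rceil$. There are maps $\gamma_1,\dots,\gamma_r:U\to[q]$ such that every $D\subseteq U$ with $s=|D|\le d$ has an ordering $u_1,\dots,u_s$ and indices $i_1,\dots,i_s\in[r]$ satisfying:*

*(a) $\gamma_{i_j}(u_j)\ne\gamma_{i_j}(u_l)$ whenever $j<l$;*

*(b) the values $\gamma_{i_j}(u_j)$, $j\in[s]$, are distinct.*

*Proof.* Choose all values independently and uniformly. Say that $u\in D$ is *alone under $i$* if no other member of $D$ has the same $\gamma_i$-value. For $1\le s=|D|\le d$, consider two bad events.

The first is that every member of $D$ is alone under fewer than $r/2$ indices. Expose the $sr$ values in a fixed order. This event forces at least $sr/4$ of them to repeat an earlier value of the same map. Each repetition has conditional probability at most $d/q\le2^{-8}$. The event therefore has probability at most $2^{sr}2^{-2sr}=2^{-sr}$.

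The second, for a set $Y\subseteq[q]$ of size $s$, is that at least $sr/2$ of the values $\gamma_i(u)$, $u\in D$, lie in $Y$. Its probability is at most $2^{sr}2^{-4sr}\le2^{-sr}$.

The total probability is at most $\sum_{s\ge1}2(Mq)^s2^{-sr}\le2/3$. Fix maps for which no bad event occurs.

Given $D$, successively choose $u_j$ that is alone in $D\setminus\{u_1,\dots,u_{j-1}\}$ under a set $I_j$ of at least $r/2$ indices. Any choice of $i_j\in I_j$ gives (a). Since the second event fails for every subset of $D$, the sets $\{\gamma_i(u_j):i\in I_j\}$ satisfy Hall's condition. Distinct representatives give (b). ∎

A *mixed system* consists of variables with values in bounded intervals, some of which are required to be binary, together with linear inequalities. An equation counts as two inequalities. The next lemma is a standard penalty argument.

**Lemma 4.** *Consider a mixed system with $s$ variables, $t$ inequalities and solution set $Z$. Let $f_u$, $u\in U$, be affine functions, and put $P_f(z)=\{u:f_u(z)>0\}$. Suppose that:*

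*(a) $\bigl|\bigcup_{u\in P_f(z)}S(u)\bigr|\le d$ for all $z\in Z$;*

*(b) each $H\in B_d(G)$ has a solution $z_H$ with $P_f(z_H)=D(H)$.*

*Then there is a GT$_d$-generative ReLU with $s$ inputs and one hidden layer of at most $s+t$ neurons.*

*Proof.* Rescale the intervals to $[0,1]$, and write the inequalities as $g_j(x)\le0$. The function
$$\pi(x)=\sum_{j=1}^t\mathrm{ReLU}(g_j(x))+\sum_{i\text{ binary}}\bigl(x_i-\mathrm{ReLU}(2x_i-1)\bigr)$$
is nonnegative on the cube and vanishes exactly on $Z$. Choose $\varepsilon>0$ smaller than all positive values $f_u(z_H)$.

Let $\mathcal O$ be the set of inputs $x$ for which some $z\in Z$ satisfies $|f_u(x)-f_u(z)|<\varepsilon$ for all $u$. It is relatively open and contains $Z$. By compactness, $\pi$ is bounded away from zero outside $\mathcal O$. Put
$$F_u=f_u-\varepsilon-C\pi,$$
with $C>0$ so large that nothing fires outside $\mathcal O$. Inside $\mathcal O$, we have $P(x)\subseteq P_f(z)$ for a solution $z$. Validity follows from (a) and Lemma 1(a). Coverage follows from $P(z_H)=D(H)$. ∎

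**Theorem 3.** *For every $G$ and $1\le d\le n$, there exists a GT$_d$-generative ReLU with $O(d\log n)$ inputs and one hidden layer of $O(d\log n)$ neurons.*

*Proof.* Identify $U$ with $[M]$, and put $\beta=M+1$. Let $\kappa(u)$ be the integer whose base-$\beta$ digits, from the most significant, are the members of $S(u)$ in increasing order. The map $\kappa$ is injective. Let $q$ be the least power of two with $q\ge256d$, and take $r=O(\log n)$ and the maps $\gamma_i$ from Lemma 3.

We build a mixed system from three components. Costs count variables and inequalities.

1. For $y\in[0,C]$ and binary $b$, the equation $v=by$ is equivalent to $0\le v\le y$, $v\le Cb$ and $v\ge y-C(1-b)$ [15]. It costs $O(1)$.
2. An integer $e\in\{0,\dots,M\}$ is represented by $O(\log n)$ binary variables. Multiplying a bounded nonnegative variable by $e$ then costs $O(\log n)$.
3. A Beneš network [16] realizes every permutation of $q$ items with $O(q\log q)$ switches, each of which either exchanges two items or leaves them in place. By component 1, requiring one list of bounded nonnegative numbers, or triples, to be a permutation of another costs $O(q\log q)$.

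*List of operations.* Introduce integers $w_1,\dots,w_d$ and $e_1,\dots,e_q$ in $\{0,\dots,M\}$. Require $(e_1,\dots,e_q)$ to be a permutation of the list containing three copies of each $w_j$ and $q-3d$ zeros.

*Codes of blocks.* For $j\in[q]$, introduce $\mu_j\in[0,1]$ and a binary variable $b_j$, with $b_1=0$. The value $b_j=0$ starts a new block of the list. With $\lambda_0=y_0=y'_0=0$, impose
$$\begin{aligned}
\lambda_j&=b_j\lambda_{j-1}+(1-b_j)\mu_j,\\
y_j&=\beta b_jy_{j-1}+e_j\lambda_j,\\
y'_j&=\beta^2b_jy'_{j-1}+2\beta e_jb_jy_{j-1}+e_j^2\lambda_j.
\end{aligned} \tag{4}$$
Each index $j$ uses components 1 and 2 a constant number of times. Define $\varphi_0=0$ and $\varphi_j=\beta b_j\varphi_{j-1}+e_j$. By induction,
$$(\lambda_j,y_j,y'_j)=(\lambda_j,\lambda_j\varphi_j,\lambda_j\varphi_j^2).$$
Here $\lambda_j\in[0,1]$, and $\varphi_j<\beta^q$ is the integer whose digits are the entries of the current block up to position $j$. In particular, all variables are bounded.

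*Slots.* Pass these $q$ triples through a second Beneš network. Write the triple arriving at $g\in[q]$ as $(\tilde\lambda_g,\tilde\lambda_g\tilde\varphi_g,\tilde\lambda_g\tilde\varphi_g^2)$. For each slot $(i,g)\in[r]\times[q]$, introduce a binary variable $a_{i,g}$ and its products with the three entries of this triple. The function
$$f_u=\sum_{(i,g):\ \gamma_i(u)=g}a_{i,g}\,\tilde\lambda_g\Bigl(1-2\bigl(\tilde\varphi_g-\kappa(u)\bigr)^2\Bigr) \tag{5}$$
is linear in these products. The system costs $O(q\log n+q\log q+qr)=O(d\log n)$. It remains to check the hypotheses of Lemma 4.

*Validity.* If $f_u>0$ at a solution, then some term of (5) is positive. Since $\tilde\varphi_g$ and $\kappa(u)$ are integers, they are equal in that term. All nonzero digits of $\tilde\varphi_g$ occur among $w_1,\dots,w_d$. Thus $S(u)\subseteq\{w_1,\dots,w_d\}$, which proves hypothesis (a).

*Coverage.* Let $H\in B_d(G)$. Take the ordering $u_1,\dots,u_s$ of $D(H)$ and the indices $i_j$ from Lemma 3, and put $g_j=\gamma_{i_j}(u_j)$. Let $w_1,\dots,w_d$ list $D(H)$, padded with zeros.

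Every $S(u_j)$ is contained in $D(H)$. An operation belongs to at most three of these sets, namely its own and those of two deleted endpoints. We can therefore begin the list $e$ with the blocks $S(u_1),\dots,S(u_s)$, each in increasing order, and put the unused entries afterwards.

Let $\theta=2d\beta^{2q}$, and set $\mu=\theta^{-j}$ at the start of block $j$. The last triple of that block is $\theta^{-j}(1,\kappa(u_j),\kappa(u_j)^2)$. Route it to $g_j$, which is possible by Lemma 3(b). Set $a_{i_j,g_j}=1$ for $j\in[s]$, and set all other slot variables to zero.

If $u\notin D(H)$, no term of (5) is positive. If $u=u_l$, block $l$ contributes $\theta^{-l}$. By Lemma 3(a), no block $j<l$ contributes. Each of the at most $d-1$ later blocks contributes at least
$$-2\beta^{2q}\theta^{-l-1}=-\theta^{-l}/d.$$
Hence $f_{u_l}>0$, which proves hypothesis (b). ∎

**Example 4.** In Example 2, number $\mathrm{tog}(1,2)$ as $1$ and $\mathrm{del}(1)$ as $13$. Then $\beta=16$, and their codes are $1$ and $16+13=29$. The entries $e=1,1,13$ with $b=0,0,1$ give $\varphi=1,1,29$. The deletion can fire only if a block spells the digits $1,13$, so the list must also pay for the incident edge.

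## 6 Lower Bound for Arbitrary Depth

The constants in Section 4 grow too quickly with $k$ and $d$ to match Theorem 3. We instead apply the random sampling method of Clarkson and Shor [18] on low-dimensional faces of the network. We use the following consequence of McMullen's upper bound theorem [17]: a polytope of dimension $p$ with $f$ facets has at most $2\binom f{\lfloor p/2\rfloor}$ vertices.

**Lemma 5.** *Consider a network with $k$ inputs and $h$ hidden neurons. Let $J,\Gamma\subseteq U$ be disjoint, with $N=|J|\ge1$, and let $X$ be the set of inputs at which no member of $\Gamma$ fires. Suppose that at most $d$ members of $J$ fire at each point of $X$, and that every $d$-subset of $J$ fires simultaneously at some point of $X$. Then*
$$k+h+|\Gamma|\ \ge\ \frac d2\log_3\frac{N}{261d}.$$

*Proof.* We may assume $N\ge d$, since otherwise the right side is negative. Choose $\varepsilon>0$ such that the closed set
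$$Q_D=\{x\in X:F_u(x)\ge\varepsilon\text{ for all }u\in D\}$$
is nonempty for every $d$-subset $D\subseteq J$. On $Q_D$ we have $F_u\le0$ for all $u\in J\setminus D$. In particular, these sets are pairwise disjoint.

*Types.* The *type* of an input records the signs $-,0,+$ of all pre-activations and of the logits in $\Gamma$. It also records whether each coordinate is $0$, $1$ or strictly between them. There are at most $3^{k+h+|\Gamma|}$ types.

By induction over the layers, the inputs of one type form a set defined by linear equations and strict linear inequalities. On this set, all pre-activations and logits agree with affine functions.

*Choice of a point.* For each $D$, choose $x_D\in Q_D$ satisfying as many equalities as possible of the following kinds:

- a pre-activation or a logit in $\Gamma$ is zero;
- a coordinate is $0$ or $1$;
- $F_u=\varepsilon$ for some $u\in D$.

Let $A$ be the affine hull of the inputs having the same type as $x_D$. Let $f_u$ be the affine function on $A$ that agrees with $F_u$ on those inputs.

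We claim that the equations $f_u=\varepsilon$, $u\in D$, that hold at $x_D$ have no other solution in $A$. Otherwise they hold on a line through $x_D$. The points of this line that have the same type and satisfy $f_u>\varepsilon$ for the remaining $u\in D$ form a bounded open segment in $Q_D$. By continuity, an endpoint lies in $Q_D$ and satisfies all the equalities of $x_D$. It also turns a strict inequality into an equality, contradicting the choice of $x_D$.

Consequently $p=\dim A\le d$, and the equations of some $p$-subset $D'\subseteq D$ determine $x_D$ in $A$.

*Counting within one type.* Fix a type, and let $\mathcal D$ be the family of sets $D$ for which $x_D$ has this type. Suppose that $\mathcal D$ is nonempty, and take a $p$-simplex in $A$ containing all these points. Choose $J'\subseteq J$ uniformly at random, and intersect the simplex with the constraints $f_u\le\varepsilon$ for $u\in J'$. The resulting polytope has dimension at most $d$ and at most $N+d+1\le3N$ facets.

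For $D\in\mathcal D$, the event $J'\cap D=D'$ has probability $2^{-d}$. When it occurs, $x_D$ satisfies every constraint and $p$ independent constraints are tight, so $x_D$ is a vertex. Taking expectations and applying the upper bound theorem gives
$$2^{-d}|\mathcal D|\le2\binom{3N}{\lfloor d/2\rfloor}\le2\left(\frac{6eN}{d}\right)^{d/2}.$$
Since $2^{d+1}\le16^{d/2}$ and $96e<261$, we obtain $|\mathcal D|\le(261N/d)^{d/2}$. Summing over the types,
$$\left(\frac Nd\right)^d\le\binom Nd\le3^{k+h+|\Gamma|}\left(\frac{261N}{d}\right)^{d/2}.$$
Taking logarithms completes the proof. ∎

**Theorem 4.** *For every $G$ and $1\le d\le n$, a GT$_d$-generative ReLU of any depth with $k$ inputs and $h$ hidden neurons satisfies*
$$k+h\ \ge\ \frac d4\log_3n-5d.$$

*Proof.* We apply Lemma 5 with a set $J$ of inner toggles and a set $\Gamma$ of deletions. By coverage, every $d$-subset of $J$ fires at an input where no deletion fires. So it suffices to check that at most $d$ members of $J$ fire at each point of $X$.

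If $d\le\sqrt n$, take $\Gamma=\emptyset$ and $J=\{\mathrm{tog}(2i-1,2i):1\le i\le n/2\}$. For each firing member of $J$, either that toggle or the deletion of one of its endpoints is a difference from $G$. These differences are distinct because the pairs are disjoint. Thus at most $d$ members fire. Here $N/d\ge\sqrt n/3$.

If $d>\sqrt n$, take $\Gamma=\{\mathrm{del}(i):i\in[d]\}$, and let $J$ consist of the toggles within $[d]$. On $X$ their endpoints are present, so every firing member of $J$ is a difference from $G$. Again at most $d$ members fire. Here $N/d=(d-1)/2\ge\sqrt n/4$.

In both cases $|\Gamma|\le d$, and Lemma 5 gives
$$k+h\ge\frac d2\log_3\frac{\sqrt n}{1044}-d\ge\frac d4\log_3n-5d.\qquad∎$$

## 7 Discussion

The savings over [1] rely on thresholding, and our counts exclude the $O(n^2)$ output units. If an affine output layer must return the adjacency entries themselves, its range has affine dimension at least $\binom n2$, which forces $k+h\ge\binom n2$. Thresholding also removes the need for a grid. Without it, a continuous network with finitely many possible outputs would be constant on the cube.

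The lower bounds place no restriction on the weights. They require coverage only of graphs obtained by edge operations. The same proofs therefore apply to generators that perform only edge insertions and deletions, which is the setting of the comparison experiments in [1].

The results have three limitations.

- The lower bounds assume that vertices keep their positions. They do not cover networks that may output an arbitrary isomorphic copy.
- Theorem 4 requires validity on the whole cube. Only Theorem 2 is proved for grids.
- The network of Theorem 3 uses very large weights and returns $G$ outside a small neighborhood of its solution set. Its range is exact, but it lacks the sampling guarantee of Theorem 1.

## 8 Conclusion

We determined the cost of exact generation under graph edit distance for ReLU networks with thresholded outputs. For fixed $d,k,L$, the optimal number of hidden neurons is $\Theta(n^{2d/(kL)})$. With no restriction on inputs or depth, the optimal number of inputs and hidden neurons is $\Theta(d\log n)$ for all $d\le n$, and one hidden layer suffices. In both constructions, only the output layer depends on the edges and labels of $G$.

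Three questions remain. The first is whether the lower bounds persist for suitable source graphs when the output vertices may be permuted. The second is whether $O(d\log n)$ neurons can also sample $B_d(G)$ almost uniformly. The third is how many inputs an exact generator needs when it has no hidden layer.
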